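# On Unlimited Sampling in Wavelet Filter Banks: Noise Tolerance Without an Amplitude Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modulo analog-to-digital converters (ADCs) avoid clipping, but their noise guarantees deteriorate as the signal grows. Uniform modulo sampling is in fact unstable unless the input is bounded in advance. We show that this obstruction depends on the geometry of the measurements and that it disappears in a wavelet filter bank.

We fold the samples of a Cauchy wavelet transform on a hyperbolically separated set. The transform of every finite-energy signal can then be recovered, with maximum error proportional to the noise, if and only if the set has the density that this task requires without folding. The admissible noise is a fixed fraction of the ADC threshold, whatever the amplitude. Pointwise guarantees persist under independent noise of small variance and under independent outliers of small constant rate. On geometric grids we give an explicit algorithm, and for wavelets of high order on matched grids we determine the required bit depth to leading order.

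The bank has infinitely many channels. In contrast, no stable finite bank of finite-rate samplers for bandlimited signals, and no lattice Gabor frame, tolerates any level of bounded noise uniformly in the amplitude. Finally, a countable group carries a nonzero closed invariant space of finite-energy multichannel signals with positive tolerance exactly when it is non-amenable.

**Index Terms.** Amenability, analog-to-digital conversion, Bergman spaces, modulo, sampling density, wavelets.

## I. Introduction

An ADC has a finite range and a finite number of bits. Unlimited sampling, introduced by Bhandari, Krahmer and Raskar [1], addresses the first restriction by recording

$$\mathscr M_\lambda(w)=w-2\lambda\Big\lfloor \frac{w}{2\lambda}+\frac12\Big\rfloor\in[-\lambda,\lambda)$$

in place of a sample $w$. Their theorem recovers a bandlimited signal at a sampling rate that does not depend on its amplitude. This paper asks whether that independence can survive the second restriction.

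### A. Unlimited Sampling and a Remaining Bottleneck

In the presence of noise, the amplitude reappears. For a signal of bandwidth $\Omega$ bounded by $\beta_g$, and sampling period at most $1/(2^\alpha\Omega e)$, Theorem 3 of [1] admits noise of size

$$\frac\lambda4\,(2\beta_g/\lambda)^{-1/\alpha}.$$

A converter with fixed rate and bit depth is therefore certified only up to a finite amplitude. Outliers and unbounded noise are left as open problems in [1].

A better algorithm cannot remove this dependence. Romero and Shafkulovska [2] proved that uniform folded sampling has no continuous inverse at any rate. They restore stability by assuming an energy bound.

The question is thus whether some acquisition system of fixed redundancy and fixed bit depth can be stable for *all* finite-energy inputs.

### B. A Solution via Hyperbolic Geometry

We place the modulo ADCs behind a wavelet filter bank. The samples are then indexed by time and scale, that is, by points of the hyperbolic plane.

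In this plane the boundary of a region is at least proportional to its area. We show that a region where the wavelet transform is large must be accompanied by proportionally many samples of intermediate size. These are too large to be noise and too small to be folded. Applied to the difference of two signals, this says that signals which are far apart disagree visibly on many modulo samples.

The mechanism resembles exposure bracketing, since fine scales see attenuated versions of coarse features. However, no samples have to be added for this purpose. The density needed for ordinary stable sampling is enough.

### C. Contributions and Overview of Results

Let $Wf$ be the Cauchy wavelet transform of order $s>1/2$, and let $D^-(\Lambda)$ be Seip's lower density. Both are defined in Section II. Our main result can be summarized as follows.

**Theorem (Unlimited Sampling Without an Amplitude Bound).** *Let $\Lambda$ be hyperbolically separated with $D^-(\Lambda)>s$. There are constants $c,C>0$, depending only on $s$ and $\Lambda$, with the following property. For every real $f\in L^2(\mathbb R)$, the modulo samples of $Wf$ on $\Lambda$, corrupted by noise of size at most $\delta\le c\lambda$, determine $Wf$ everywhere to within $C\delta$. If $D^-(\Lambda)\le s$, no decoder has uniformly bounded error at any positive noise level.*

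Our contributions are the following.

- **C₁)** We prove this theorem and extend it to independent outliers of small constant rate and to independent noise of small variance (Theorem 3).
- **C₂)** On geometric grids with any oversampling factor $L>1$, we give an explicit algorithm for bounded noise (Theorem 4).
- **C₃)** For fixed $L$ and $s\to\infty$, on grids matched to the wavelet, the noise tolerance $\delta^*$ satisfies (Theorem 5)
$$\log\frac{\lambda}{\delta^*}=s\Big(1-(L-1)\log\frac{L}{L-1}\Big)+O(\sqrt s).$$
The order of the wavelet thus takes over the role of the dynamic range.
- **C₄)** The tolerance is zero for stable finite filter banks on bandlimited signals, even with nonuniform clocks of bounded density, and for lattice Gabor frames (Corollary 1). For invariant signal spaces on groups, the dividing line is amenability (Theorem 2).

Three restrictions should be kept in mind. The bank covers all scales, so its total sampling rate is infinite. Errors are measured pointwise on $Wf$, because bounded noise on infinitely many samples can have infinite energy; an energy estimate is given in Corollary 2. The decoder that handles outliers is not claimed to be efficient.

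### D. Related Problems and Recent Work

- **Prediction-Based Unfolding.** Ordentlich et al. [4] unfold by linear prediction. Romanov and Ordentlich [3] use this idea to reach every rate above Nyquist for noiseless samples. Our algorithm uses the same principle, but predicts across scale.

- **Stability of Folded Measurements.** The instability theorem of [2] concerns equispaced samples and the energy norm. Abdalla et al. [5] obtain sharp stability bounds for random folded measurements on the unit ball of $\mathbb R^n$. The positive results in both papers require a bounded input. Phase retrieval, a related nonlinear problem, is never uniformly stable in infinite dimensions [7].

- **Wavelet-Based Unfolding.** Rudresh et al. [6] apply wavelets to time samples that have already been folded. Here the filters come before the fold.

- **Bergman Spaces.** The density theorem for unfolded samples is due to Seip [8]. Our use of Jensen's formula, and of products vanishing on a grid, follows [8], [9]. Lemma 1 is a localized and weaker form of the level-set inequalities of Kulikov [11] and Ramos and Tilli [12], whose method comes from Nicola and Tilli [10].

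- **Other Tools.** We use Landau's eigenvalue counting [13], Tomlinson–Harashima precoding [14] and the Peierls counting argument. The existence half of Theorem 2 is a short deduction from a theorem of Bartholdi [15].

### E. Organization of this Paper

Section II sets up the model. Section III identifies systems for which an amplitude bound is unavoidable. Section IV proves the recovery results, and Section V determines the bit depth. Section VI lists open problems.

### F. Notation

We write $z=x+iy$ for points of the upper half-plane $\mathbb H$. Its hyperbolic distance is $d$, and its area element is $d\mu=y^{-2}dx\,dy$. The closed hyperbolic disc $B(z,r)$ has area $\mu_r=2\pi(\cosh r-1)$. A set is *separated* if the distances between its distinct points are bounded below.

On complex numbers, $\mathscr M_\lambda$ acts on the real and imaginary parts. Thus $|\mathscr M_\lambda(w)|$ is the distance from $w$ to the lattice $\mathbb L=2\lambda(\mathbb Z+i\mathbb Z)$, and it equals $|w|$ when $|w|\le\lambda$.

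The space $\mathsf{PW}_\Omega$ consists of finite-energy signals with spectrum in $[-\Omega,\Omega]$. Logarithms are natural. Constants $c,C$ may change from line to line.

## II. Filter Banks and Modulo Samples

### A. Mathematical Model

A linear acquisition system maps signals to a space $V$ of sequences $u$ on a countable set $\Lambda$. As in [1], we observe

$$Y[\zeta]=\mathscr M_\lambda(u(\zeta))+\eta[\zeta],\qquad \zeta\in\Lambda. \tag{1}$$

A noise level $\delta>0$ is *tolerated* if some decoder $Y\mapsto\tilde u$ satisfies

$$\sup_{u\in V}\ \sup_{\|\eta\|_\infty\le\delta}\ \sup_{\zeta\in\Lambda}|\tilde u(\zeta)-u(\zeta)|<\infty .$$

The *tolerance* $\delta^*$ is the supremum of the tolerated levels, and is zero if there are none. Round-off to $B$ bits is noise of order $2^{-B}\lambda$. Positive tolerance therefore implies that one bit depth serves all amplitudes.

### B. The Wavelet Filter Bank

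Fix $s>1/2$. The Cauchy wavelet transform of a real signal $f\in L^2(\mathbb R)$ is

$$Wf(z)=c_s\,y^s\int_0^\infty \widehat f(\xi)\,\xi^{s-1/2}e^{iz\xi}\,d\xi .$$

This is the output at time $x$ of a bandpass filter of scale $y$. The constant $c_s$ gives every filter unit energy.

Up to a constant factor, $W$ is an isometry onto the Bergman space

$$\mathcal A_s=\{u=y^sF:\ F\text{ holomorphic on }\mathbb H,\ u\in L^2(\mu)\}.$$

For $u\in\mathcal A_s$ and $t>0$, the set $\{|u|\ge t\}$ is compact in $\mathbb H$.

Put $\varrho(z,\zeta)=\tanh(d(z,\zeta)/2)$. The lower density of a separated set $\Lambda\subset\mathbb H$ is

$$D^-(\Lambda)=\liminf_{r\to1}\ \inf_{z\in\mathbb H}\ \frac{\sum_{\zeta\in\Lambda:\,1/2<\varrho(z,\zeta)<r}\log(1/\varrho(z,\zeta))}{\log(1/(1-r))}.$$

We use two results of Seip [8] for separated $\Lambda$.

- **(S1)** There is a constant $C$ with $\sup_{\mathbb H}|u|\le C\sup_\Lambda|u|$ for all bounded $u=y^sF$, with $F$ holomorphic, if and only if $D^-(\Lambda)>s$.
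- **(S2)** If $D^-(\Lambda)>s-\frac12$, then $\sum_{\zeta\in\Lambda}|Wf(\zeta)|^2$ is comparable to $\|f\|_2^2$.

## III. On the Need for an Amplitude Bound

### A. An Entropy Obstruction

If $n$ degrees of freedom can be concentrated on $O(n)$ samples, then the quantized modulo data carry only $O(n)$ bits. This is too few for large amplitudes.

**Theorem 1 (Entropy Obstruction).** *Let $V\subset\ell^2(\Lambda)$ be a real-linear subspace. Suppose there is $C_0$ such that, for every $\varepsilon>0$, there are $n\ge1$ orthonormal vectors $u_1,\dots,u_n\in V$ and a set $S\subset\Lambda$ with*

$$|S|\le C_0n,\qquad \sum_{i=1}^n\sum_{\zeta\notin S}|u_i(\zeta)|^2\le\varepsilon n. \tag{2}$$

*Then $\delta^*=0$.*

*Proof.* Suppose some $\delta<\lambda$ is tolerated with error at most $K$. Fix a finitely valued quantizer $\mathcal Q$ on the range of $\mathscr M_\lambda$ such that $|\mathcal Q(w)-w|\le\delta$, and $\mathcal Q(w)=0$ for $|w|\le\delta$.

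Given $M$, apply (2) with $\varepsilon=M^{-2}$. Let $u=M\sum_i g_iu_i$, where the $g_i$ are independent real standard Gaussians. Then $Y=\mathcal Q(\mathscr M_\lambda(u))$ has the form (1). It is finitely supported, so it takes countably many values.

The variances $\sigma_\zeta^2=\mathbb E|u(\zeta)|^2$ satisfy $\sum_{\zeta\notin S}\sigma_\zeta^2\le n$. The Gaussian fourth moment gives

$$\mathbb P(Y[\zeta]\ne0)\le3\sigma_\zeta^4/\delta^4 .$$

A variable on a fixed finite alphabet that is nonzero with probability $p$ has entropy $O(\sqrt p)$. Hence the entropy of $Y[\zeta]$ is at most $C\min(1,\sigma_\zeta^2)$. By subadditivity, $H(Y)\le C'n$ with $C'$ independent of $M$.

Estimate $u$ by the decoder on $S$ and by zero elsewhere. The expected squared error is at most $C''n$, where $C''=C_0K^2+1$. Projecting onto the $u_i$ estimates $(g_i)$ with mean squared error at most $C''/M^2$ per coordinate. The Gaussian rate-distortion bound gives

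$$H(Y)\ge\frac n2\log\frac{M^2}{C''},$$

which is a contradiction for large $M$. ∎

**Corollary 1.** *The tolerance is zero in each of the following cases.*

1. *The signals lie in $\mathsf{PW}_\Omega$ and there are finitely many channels. Each is a filter with bounded frequency response, sampled on a set with boundedly many points per unit interval. Together the samples satisfy $\|u\|_2^2\ge A\|f\|_2^2$ for some $A>0$.*
2. *The samples are the coefficients in a lattice Gabor frame for complex $L^2(\mathbb R^d)$.*
3. *$V$ is a nonzero closed translation-invariant subspace of $\ell^2(G)^m$, where $G$ is a countable amenable group.*

*Proof.* In case 1, take $n$ consecutive elements of the orthonormal sinc basis. In each channel their outputs are translates of one function $g\in\mathsf{PW}_\Omega$, and $\sum_k\sup_{[k,k+1]}|g|^2<\infty$. So there is $R$, independent of $n$, such that each element has sample energy at most $\varepsilon A$ at times farther than $R$ from its center.

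Let $S$ consist of the samples within distance $R$ of some center. For $n\ge R$ we have $|S|\le C_0n$, with $C_0$ independent of $\varepsilon$. The $n$ sample vectors can be orthonormalized by a matrix of norm at most $A^{-1/2}$. This gives (2).

In cases 2 and 3, let $\Pi$ be the orthogonal projection onto $V$. Its rows are square-summable, and the moduli of its entries are invariant under translations of the index group. Let $S$ run through Følner sets, taken in all channels, and put $T=\Pi\mathbf 1_S\Pi$. Then

$$\operatorname{tr}T=c|S|,\qquad \operatorname{tr}(T-T^2)=\sum_{\zeta\in S,\ \zeta'\notin S}|\Pi(\zeta,\zeta')|^2=o(|S|),$$

with $c>0$ fixed. At least $\operatorname{tr}T-2\operatorname{tr}(T-T^2)$ eigenvalues of $T$ are at least $1/2$. The corresponding eigenvectors lie in $V$ and have total energy at most $2\operatorname{tr}(T-T^2)$ outside $S$. This again gives (2). ∎

### B. The Role of Amenability

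**Theorem 2 (Amenability Dichotomy).** *A countable group $G$ is non-amenable if and only if, for some $m$, there is a nonzero closed translation-invariant space $V\subset\ell^2(G)^m$ with $\delta^*>0$.*

*Proof.* Corollary 1 covers amenable groups. Let $G$ be non-amenable. Bartholdi [15, Section 2 and (A.1)] constructs a prime $p$, integers $m'<m$, and an $m'\times m$ matrix of finitely supported convolutions over $\mathbb F_p$ that is injective on finitely supported vectors.

Lift its coefficients to integers to obtain an operator $\Theta$. It is injective on finitely supported integer vectors: a nonzero vector in the kernel could be divided by the greatest common divisor of its entries and then reduced modulo $p$.

Let $V$ be the kernel of $\Theta$ in real $\ell^2(G)^m$. Its von Neumann dimension is at least $m-m'$, so $V\ne\{0\}$.

Choose $\delta<\lambda/\|\Theta\|_{\infty\to\infty}$. If $u,v\in V$ are consistent with the same data, then $u-v=2\lambda r+e$, where $r$ is integer-valued and $\|e\|_\infty\le2\delta$. Since $u-v$ vanishes at infinity and $\delta<\lambda$, the vector $r$ is finitely supported. The identity $2\lambda\Theta r=-\Theta e$ gives $\|\Theta r\|_\infty<1$. Thus $\Theta r=0$, and so $r=0$. Any consistent signal therefore has error at most $2\delta$. ∎

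## IV. Recovery Guarantees and an Unfolding Algorithm

### A. Overview of the Approach

We compare two estimates for the logarithm of a wavelet transform. Hyperbolic isoperimetry bounds its average over a superlevel set from above, independently of the amplitude. Jensen's formula bounds its local average from below wherever the transform is large but the nearby samples are negligible. Together they force many samples to have intermediate size.

### B. Towards an Amplitude-Independent Guarantee

#### 1) Two Estimates for the Logarithm

**Lemma 1.** *Let $u\in\mathcal A_s$ and $t>0$. Let $U$ be a union of connected components of $\{|u|>t\}$. For all $R\ge1$,*

$$\int_U\log^+\frac{|u|}{Rt}\,d\mu\le sR^{-1/s}\mu(U).$$

*Proof.* Put $v=\log(|u|/t)$ and $m(\tau)=\mu(U\cap\{v>\tau\})$. For $\tau\ge0$ and $h>0$, the function

$$\varphi=\mathbf 1_U\min\{h,(v-\tau)^+\}$$

is Lipschitz with compact support. Near that support, the hyperbolic Laplacian of $v$ is $y^2\partial_y^2(s\log y)=-s$. Writing $\nabla$ for the hyperbolic gradient, integration by parts gives

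$$\int|\nabla\varphi|^2d\mu=\int\nabla\varphi\cdot\nabla v\,d\mu=s\int\varphi\,d\mu .$$

Integration by parts in $y$ gives the isoperimetric inequality

$$\int\varphi\,d\mu=\int y\,\partial_y\varphi\,d\mu\le\int|\nabla\varphi|\,d\mu .$$

The gradient vanishes almost everywhere outside a set of measure $m(\tau)-m(\tau+h)$. The last two displays and Cauchy–Schwarz therefore yield

$$h\,m(\tau+h)\le\int\varphi\,d\mu\le s\big(m(\tau)-m(\tau+h)\big). \tag{3}$$

In particular, $m(\tau+h)\le m(\tau)/(1+h/s)$. Iterating and letting $h\to0$ gives $m(\tau)\le e^{-\tau/s}\mu(U)$. Letting $h\to\infty$ in (3) gives $\int_U(v-\tau)^+d\mu\le s\,m(\tau)$. Take $\tau=\log R$. ∎

**Lemma 2.** *Let $\Lambda$ be separated with $D^-(\Lambda)>s$. For every $J>0$ there are $\rho\ge2$ and $c_1>0$ with the following property. If $u\in\mathcal A_s$, $|u(z_0)|>t>0$, and $|u|\le c_1t$ on $\Lambda\cap B(z_0,\rho)$, then*

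$$\frac1{\mu_\rho}\int_{B(z_0,\rho)}\log^+\frac{|u|}t\,d\mu\ge J.$$

*Proof.* Take $t=1$. Under the substitution $z=x_0+iy_0(1+w)/(1-w)$, we have $|u|=(1-|w|^2)^s|g(w)|$ with $g$ holomorphic in the unit disc. Let $w_i$ be the images of the sampling points.

Fix $D$ with $s<D<D^-(\Lambda)$. By separation, at most $C/(1-r)$ of the $w_i$ lie in $|w|<r$. Hence, for $r$ near $1$ and uniformly in $z_0$,

$$\sum_{|w_i|<r}\log\frac r{|w_i|}\ge D\log\frac1{1-r}-C. \tag{4}$$

Given $\rho$, let $q$ be the Lagrange polynomial interpolating $g$ at the $w_i$ with $|w_i|\le\tanh(\rho/2)$. The number and spacing of these nodes are controlled by $\rho$ and $\Lambda$. We can therefore choose $c_1$, depending only on $\rho,s,\Lambda$, so that $|q|\le1/2$ on the unit disc.

The function $g-q$ vanishes at the nodes and has modulus at least $1/2$ at the origin. Moreover,

$$(1-|w|^2)^s|g-q|\le2\max(|u|,1).$$

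Apply Jensen's formula to $g-q$ and use (4). For $r$ near $1$ with $r\le\tanh(\rho/2)$, the mean of $\log^+|u|$ on $|w|=r$ is at least

$$(D-s)\log\frac1{1-r}-C',$$

where $C'$ does not depend on $\rho$. For large $\rho$, this exceeds $2J$ on every circle of hyperbolic radius between $\rho-1$ and $\rho$. These circles fill more than half of $B(z_0,\rho)$. ∎

#### 2) Samples of Intermediate Size

Let $\Lambda$ be separated with $D^-(\Lambda)>s$. Since the density is positive, there is $r_0$ such that the discs $B(\zeta,r_0)$, $\zeta\in\Lambda$, cover $\mathbb H$. By separation, there is $C_0$ such that

$$|\Lambda\cap B(z,r+r_0)|\le C_0\mu_r\qquad(z\in\mathbb H,\ r\ge1). \tag{5}$$

Set $C_1=\max(1,sC_0\mu_{r_0})$. Take $\rho$ and $c_1$ from Lemma 2 with $J=2C_1$.

Join two points of $\Lambda$ when their distance is at most $\rho+2r_0$. For $A\subset\Lambda$, let $A^+$ denote $A$ together with its neighbors. By separation, $|\{\zeta\}^+|\le N_0$ for some constant $N_0$.

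Given $u\in\mathcal A_s$ and $t>0$, let $z_\zeta$ maximize $|u|$ on $B(\zeta,r_0)$. Call $\zeta$ *active* if $|u(z_\zeta)|>t$. A *cluster* is a connected component of the finite set of active points.

**Proposition 1 (Intermediate Sample Property).** *There are constants $\kappa>0$ and $C_2>1$, depending only on $s$ and $\Lambda$, such that every cluster $A$ has the following properties.*

1. *At least $\kappa|A|$ points $\zeta\in A^+$ satisfy $c_1t<|u(\zeta)|\le C_2t$.*
2. *For all $\zeta\in A$, we have $|u(z_\zeta)|\le C_2t|A|^s$.*

*Proof.* Let $U=\{|u|>t\}\cap\bigcup_{\zeta\in A}B(\zeta,r_0)$, so that $\mu(U)\le\mu_{r_0}|A|$.

Suppose $z\in U$, $|u(z')|>t$ and $d(z,z')\le\rho$. Any point of $\Lambda$ within distance $r_0$ of $z'$ is active and lies in $A^+$, hence in $A$. Thus $z'\in U$. In particular, $U$ is a union of components of $\{|u|>t\}$.

Combining this observation with (5) and Lemma 1, we obtain, for $1\le r\le\rho$ and $R\ge1$,

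$$\sum_{\zeta\in A}\frac1{\mu_r}\int_{B(z_\zeta,r)}\log^+\frac{|u|}{Rt}\,d\mu\le C_0\int_U\log^+\frac{|u|}{Rt}\,d\mu\le C_1R^{-1/s}|A|. \tag{6}$$

First take $r=\rho$ and $R=1$. By Lemma 2, at least half of the points $\zeta\in A$ have a sample of modulus greater than $c_1t$ in $B(z_\zeta,\rho)$. That sample lies in $\{\zeta\}^+$. So at least $|A|/(2N_0)$ samples in $A^+$ exceed $c_1t$.

Next take $r=1$. The function $\log|F|$ is subharmonic, and on $B(z,1)$ the function $\log y$ differs from its central value by at most $1$. Hence

$$\log|u(z)|\le s+\frac1{\mu_1}\int_{B(z,1)}\log|u|\,d\mu .$$

It follows from (6) that

$$\big|\{\zeta\in A:\ |u(z_\zeta)|>e^{s+1}Rt\}\big|\le C_1R^{-1/s}|A|. \tag{7}$$

Samples in $A^+\setminus A$ have modulus at most $t$. Taking $R=(4N_0C_1)^s$ in (7) proves the first claim, with $\kappa=1/(4N_0)$ and $C_2=e^{s+1}(4N_0C_1)^s$. Taking $R=(2C_1|A|)^s$ makes the set in (7) empty, which proves the second. ∎

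#### 3) Recovery in the Presence of Noise and Outliers

Given $\delta$, call $\zeta$ an *outlier* if $|\eta[\zeta]|>\delta$. The values at outliers are arbitrary, and the decoder does not know their locations.

**Theorem 3 (Unlimited Sampling Without an Amplitude Bound).** *Let $s>1/2$, and let $\Lambda\subset\mathbb H$ be separated with $D^-(\Lambda)>s$. There are $c,C>0$, depending only on $s$ and $\Lambda$, such that for all $\lambda>0$ and $0<\delta\le c\lambda$ there is a decoder with the following properties for every $u=Wf\in\mathcal A_s$.*

*(a) If there are at most $k$ outliers, then*
$$\sup_{z\in\mathbb H}|\tilde u(z)-u(z)|\le C\delta(1+k)^s.$$

*(b) If outliers occur independently with probabilities at most $p\le c$, then for every $z\in\mathbb H$ and every integer $n\ge1$,*
$$\mathbb P\big(|\tilde u(z)-u(z)|>C\delta n^s\big)\le p^{cn}.$$

*(c) If the $\eta[\zeta]$ are independent with $\mathbb E|\eta[\zeta]|^2\le c\delta^2$, then $\mathbb E|\tilde u(z)-u(z)|^2\le C\delta^2$ for every $z\in\mathbb H$.*

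*Conversely, let $\Lambda$ be separated and $\delta>0$. If some decoder has uniformly bounded error on $\mathbb H$ for all $u\in\mathcal A_s$ and all $\|\eta\|_\infty\le\delta$, then $D^-(\Lambda)>s$.*

*Proof.* **The decoder.** Fix $z$, and fix $\zeta_z\in\Lambda$ within distance $r_0$ of $z$. For $O\subset\Lambda$, let $n_z(O)$ be the least integer $n\ge1$ such that

$$|O\cap A^+|<\tfrac\kappa2|A|\quad\text{for all finite connected }A\ni\zeta_z\text{ with }|A|\ge n.$$

Set $n_z(O)=\infty$ if there is no such integer. This quantity is nondecreasing in $O$.

Fix a sequence of candidates that is dense in $\mathcal A_s$ for the maximum norm. For a candidate $v$, put

$$O_v=\{\zeta:\ |\mathscr M_\lambda(Y[\zeta]-v(\zeta))|>2\delta\}.$$

The decoder takes the first candidate $v$ that minimizes $n_z(O_v)$ and returns $\tilde u(z)=v(z)$.

**A deterministic bound.** Let $O$ be the set of outliers. A candidate within $\delta$ of $u$ has $O_v\subset O$. The chosen candidate therefore satisfies $n_z(O_v)\le n_z(O)$.

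Put $h=v-u$ and $t=3\delta/c_1$. Choose $c$ small enough that $C_2t\le\lambda$. If $|h(z)|>t$, then $\zeta_z$ belongs to a cluster $A$ of $h$. By Proposition 1, at least $\kappa|A|$ points of $A^+$ satisfy

$$3\delta<|h(\zeta)|\le\lambda .$$

At these points $|\mathscr M_\lambda(h(\zeta))|>3\delta$, so they lie in $O\cup O_v$. One of these two sets contains at least half of them. It follows that $|A|<n_z(O)$. The second part of Proposition 1 now gives

$$|\tilde u(z)-u(z)|\le C_2t\,n_z(O)^s. \tag{8}$$

This bound also holds when $|h(z)|\le t$.

**The three noise models.** If $|O|\le k$, then $n_z(O)\le2k/\kappa+1$. This proves (a).

At most $(eN_0)^m$ connected sets of size $m$ contain $\zeta_z$. For each such set $A$, the set $A^+$ has at most $2^{N_0m}$ subsets. Under the hypothesis of (b), and for $p$ small enough,

$$\mathbb P(n_z(O)>n)\le\sum_{m\ge n}\big(eN_02^{N_0}p^{\kappa/2}\big)^m\le p^{\kappa n/4}.$$

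Together with (8), this proves (b). For (c), Markov's inequality bounds each outlier probability by $c$, and we sum the tail bound in (b).

**The converse.** If $\sup_\Lambda|u|\le\min(\delta,\lambda/2)$, then $u$ and the zero signal are both consistent with $Y=0$. Bounded error and scaling therefore give $\sup_{\mathbb H}|u|\le C\sup_\Lambda|u|$ on $\mathcal A_s$.

By the Hahn–Banach theorem on $c_0(\Lambda)$, each $z$ has coefficients $c_\zeta$ such that

$$u(z)=\sum_\zeta c_\zeta u(\zeta)\quad(u\in\mathcal A_s),\qquad\sum_\zeta|c_\zeta|\le C.$$

Any bounded function $y^sF$, with $F$ holomorphic, is the bounded pointwise limit as $\varepsilon\to0$ of

$$y^sF(z+i\varepsilon)/(1-i\varepsilon z)\in\mathcal A_s.$$

The formula thus extends to all such functions, and (S1) gives $D^-(\Lambda)>s$. ∎

The exponent $s$ in (a) is optimal. For $M\ge\delta$, the function $u=M(4y)^s(z+i)^{-2s}$ has $|u(i)|=M$ and $|u(z)|\le4^sMe^{-s\,d(z,i)}$. It exceeds $\delta$ on at most $C(M/\delta)^{1/s}$ samples, so that many outliers can make its data vanish.

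We also obtain stability in the energy metric of [2], where it fails for uniform sampling.

**Corollary 2.** *If $\Lambda$ is separated and $D^-(\Lambda)>s$, then there is $c>0$ such that all real $f,g\in L^2(\mathbb R)$ satisfy*

$$\sum_{\zeta\in\Lambda}\big|\mathscr M_\lambda\big(Wf(\zeta)-Wg(\zeta)\big)\big|^2\ge c\min\big(\lambda^2,\|f-g\|_2^2\big).$$

*Proof.* Apply Proposition 1 to $W(f-g)$ with $t=\lambda/C_2$. If there is a cluster, then some term of the sum exceeds $(c_1t)^2$. Otherwise no sample of the difference is folded, and (S2) applies. ∎

### C. Unfolding Across Scales

We now consider the standard grid

$$\Lambda(a,b)=\{a^j(bk+i):\ j,k\in\mathbb Z\},\qquad a>1,\ b>0.$$

*Row $j$* consists of the points at height $a^j$, so lower rows correspond to finer scales. Write

$$\beta=\frac{2\pi}b,\qquad\ell=\log a,\qquad\theta=1-\frac1a,\qquad L=\frac\beta{s\ell}.$$

The grid has density $\beta/\ell$ [8], [9], so $L$ is its oversampling factor.

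With $e_j(z)=\exp(i\beta z/a^j)$, define

$$\Phi_j(z)=\frac{1-e^{\beta}e_j(z)}{1-e^{-\beta}e_j(z)}.$$

This function is bounded by $e^\beta$ on $\mathbb H$. Its zeros are exactly the points of row $j$, and $|\Phi_j'|\ge\beta a^{-j}$ at each of them.

For $r=y/a^j\ne1$, the usual bounds for a disc automorphism give

$$\frac{1-e^{-\beta|1-r|}}{1-e^{-\beta(1+r)}}\le e^{-\beta(1-r)^+}|\Phi_j(z)|\le\frac{1+e^{-\beta|1-r|}}{1+e^{-\beta(1+r)}}.$$

Using $\log(1+x)\le x$, we obtain

$$\big|\log|\Phi_j(z)|-\beta(1-r)^+\big|\le\omega(r):=\frac{\min(1,2\beta r)}{e^{\beta|1-r|}-1}. \tag{9}$$

The sum $\Sigma=\sum_{n\in\mathbb Z\setminus\{0\}}\omega(a^{n/2})$ is finite. Finally, put

$$P=\prod_{j\le-1}\Phi_j,\qquad\Psi(t)=t-L(t-1+e^{-t}).$$

The product converges locally uniformly on $\mathbb H$.

**Lemma 3.** *Let $L>1$. For $u\in\mathcal A_s$ and $\operatorname{Im}z_0=1$,*

$$u(z_0)=\sum_{j\le-1}\ \sum_{\zeta\in\text{row }j}c(z_0,\zeta)\,u(\zeta),\qquad c(z_0,\zeta)=\frac{-2i\,P(z_0)\,a^{-js}}{P'(\zeta)(\zeta-z_0)(\zeta-\bar z_0)}. \tag{10}$$

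*The coefficients satisfy*

$$\sum_\zeta|c(z_0,\zeta)|\le K:=\Big(\frac1\theta+\frac2{\beta\theta^2}\Big)e^{\beta+2\Sigma}\sum_{n\ge1}e^{s\Psi(n\ell)}<\infty. \tag{11}$$

*Proof.* For $t\ge0$, comparison with an integral gives

$$\beta\sum_{n\ge1}(1-e^{n\ell-t})^+\ge sL(t-1+e^{-t})-\beta. \tag{12}$$

Write $u=y^sF$ and consider the meromorphic function

$$\frac{2i\,F(z)}{P(z)(z-z_0)(z-\bar z_0)}.$$

Integrate it along the lines $y=a^{n+1/2}$, $n\in\mathbb Z$. On such a line with $y=e^{-t}<1$, (9) and (12) give

$$|F/P|\le\|u\|_\infty\,e^{s\Psi(t)+\beta+\Sigma}.$$

This tends to zero as $t\to\infty$, because $L>1$. On the lines with $y>1$, we have $|F/P|\le\|u\|_\infty e^\Sigma y^{-s}$. The line integrals therefore tend to zero in both directions.

Between consecutive lines, at most one factor of $P$ vanishes. That factor is periodic, and the product of the others is bounded below by (9). We can thus apply the residue theorem in each strip, with vertical sides midway between zeros. Summing over strips shows that the residues add up to zero, which is (10).

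For $\zeta$ in row $j\le-1$, (9) and (12) give

$$|P(z_0)|\le e^\Sigma,\qquad\frac{a^{-js}}{|P'(\zeta)|}\le\frac{a^j}\beta\,e^{s\Psi(|j|\ell)+\beta+\Sigma}.$$

Also $|\zeta-\bar z_0|\ge|\zeta-z_0|$, and

$$\sum_{\zeta\in\text{row }j}\frac1{|\zeta-z_0|^2}\le\frac\pi{ba^j\theta}+\frac1{\theta^2}. \tag{13}$$

These estimates give (11). ∎

The dilation $z\mapsto az$ preserves both the grid and $\mathcal A_s$. Formula (10) therefore predicts every row from the finer rows, with the same constant $K$.

> **Algorithm 1: Fine-to-Coarse Unfolding**
>
> **Data:** Modulo samples $Y$ and a starting row $j_0$.
>
> **Result:** Unfolded samples $\tilde u$.
>
> 1. Set $\tilde u=Y$ on all rows $j<j_0$.
> 2. For $j=j_0,j_0+1,\dots$ and each $\zeta$ in row $j$:
>    - Compute a prediction $\pi_\zeta$ by applying the dilated formula (10) to $\tilde u$.
>    - Set $\tilde u(\zeta)=\pi_\zeta+\mathscr M_\lambda(Y[\zeta]-\pi_\zeta)$.

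**Theorem 4 (Exact Unfolding).** *Let $L>1$ and $\|\eta\|_\infty<\lambda/(K+1)$. For every $u\in\mathcal A_s$, Algorithm 1 returns $\tilde u=u+\eta$ on $\Lambda(a,b)$ for all sufficiently negative $j_0$. Consequently, $\delta^*\ge\lambda/(K+1)$.*

*Proof.* The set $\{|u|\ge\lambda\}$ is compact, so $Y=u+\eta$ on all sufficiently fine rows. Suppose the rows below $\zeta$ have been unfolded correctly. Then

$$|u(\zeta)+\eta[\zeta]-\pi_\zeta|\le(K+1)\|\eta\|_\infty<\lambda.$$

The quantity inside the modulus is congruent to $Y[\zeta]-\pi_\zeta$ modulo $\mathbb L$. It therefore equals $\mathscr M_\lambda(Y[\zeta]-\pi_\zeta)$, which completes the induction.

The admissible starting rows depend on $u$. However, the output is eventually constant as $j_0\to-\infty$, so its limit is a decoder that uses $Y$ alone. ∎

With sufficient oversampling, the same algorithm works for many other wavelets. These include the real Mexican hat wavelet in every dimension.

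**Proposition 2.** *Let $\psi=q(\partial)\vartheta$, where $q$ is a homogeneous polynomial of degree $m\ge1$ and $\vartheta$ is a Schwartz function on $\mathbb R^d$ with nonzero integral. Put $\psi_j=2^{-jd}\psi(2^{-j}\cdot)$. For $f\in L^2(\mathbb R^d)$, sample $u_j=2^{jd/2}f*\psi_j$ on $b2^j\mathbb Z^d$, for all $j\in\mathbb Z$. If $b$ is sufficiently small in terms of $\psi$, then $\delta^*>0$.*

*Proof.* Dilate $\vartheta$ in the same way, so that $u_j=2^{j(m+d/2)}(q(\partial)f)*\vartheta_j$. Every Schwartz function can be written as $\sum_{k\ge0}\chi_k*\vartheta_{-k}$, where each Schwartz seminorm of $\chi_k$ is $O(2^{-kN})$ for every $N$ [16, Ch. III, §1.3].

Apply this to $\vartheta_1$ and to the first derivatives of $\vartheta$, and dilate. With $S_j=\sup_{i\le j}\|u_i\|_\infty$, which is finite by Cauchy–Schwarz, we obtain

$$\|u_{j+1}\|_\infty+2^j\|\nabla u_j\|_\infty\le CS_j.$$

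If $Cb\sqrt d\le1/2$, the gradient bound shows that $S_j$ is at most twice the supremum of the samples at scales $i\le j$.

The sample sequence lies in $c_0$, since the normalized wavelets tend weakly to zero. By Hahn–Banach, each value of $u_{j+1}$ is a fixed combination of finer samples, with coefficients of $\ell^1$ norm at most $2C$. The proof of Theorem 4 now applies. ∎

## V. Sharpness of the Noise Tolerance

As $s$ grows, the wavelet concentrates on a hyperbolic disc of radius about $s^{-1/2}$. We scale the grid accordingly. In this regime, Algorithm 1 uses the optimal number of bits to leading order.

**Theorem 5 (Bit Depth).** *Fix $L>1$ and $\alpha>0$, and take $\log a=\alpha/\sqrt s$ and $b=2\pi/(L\alpha\sqrt s)$. As $s\to\infty$, the tolerance of $\mathcal A_s$ sampled on $\Lambda(a,b)$ satisfies*

$$\log\frac\lambda{\delta^*}=s\,\gamma(L)+O(\sqrt s),\qquad\gamma(L)=1-(L-1)\log\frac L{L-1}.$$

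*The implied constant depends only on $L$ and $\alpha$.*

The function $\gamma$ tends to $1$ as $L\downarrow1$ and behaves like $1/(2L)$ for large $L$.

*Proof.* Here $\beta=L\alpha\sqrt s$, and $\beta\ell=L\alpha^2$ is constant. We first check that $\Sigma=O(1)$. If $r=a^{n/2}\ge1/2$, then $\beta|1-r|\ge L\alpha^2|n|/4$, so these terms have a bounded sum. The terms with $r<1/2$ contribute $O(\beta\ell^{-1}e^{-\beta/2})$.

**Step 1: Achievability.** The function $\Psi$ attains its maximum $\gamma(L)>0$ at $t_*=\log(L/(L-1))$. It also satisfies $\Psi(t)\le L-(L-1)t$. The series in (11) is therefore $O(\sqrt s)\,e^{s\gamma(L)}$, and Theorem 4 gives

$$\delta^*\ge\lambda e^{-s\gamma(L)-O(\sqrt s)}.$$

**Step 2: Pulses that barely affect finer rows.** Put $N=\lceil t_*/\ell\rceil$ and $Q=\prod_{j=-N}^{-1}\Phi_j$. For $\zeta$ in row $0$, define

$$u_\zeta(z)=y^se^{i(z-\zeta)}\,\frac{Q(z)}{Q(\zeta)}\,\frac{2i\,\Phi_0(z)}{\Phi_0'(\zeta)(z-\zeta)(z-\bar\zeta)}.$$

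Define the pulses of the other rows by dilation. Each $u_\zeta$ equals $1$ at $\zeta$. It vanishes on the rest of its own row and on the $N$ rows below it.

For $\zeta$ in row $0$, we have $|Q(\zeta)|\ge e^{-\Sigma}$, and hence

$$|u_\zeta(z)|\le C(s,a,b)\,\frac{y^se^{-y}}{1+|x-\operatorname{Re}\zeta|^2}. \tag{14}$$

Thus $u_\zeta\in\mathcal A_s$, and $M_0=\sup_z\sum_{\zeta\in\Lambda}|u_\zeta(z)|$ is finite.

Let $z$ have height $y=a^{-n}$ with $n>N$, and write $n\ell=t_*+\tau$. By (9),

$$\log|Q(z)|\le sL\int_0^{t_*}(1-e^{r-t_*-\tau})\,dr+\beta+\Sigma=sLt_*-se^{-\tau}+\beta+\Sigma.$$

Since $\gamma(L)=1-(L-1)t_*$, it follows that

$$y^s|Q(z)|\le\exp\big(-s\gamma(L)-s(\tau-1+e^{-\tau})+\beta+\Sigma\big).$$

The moduli of the remaining factors of $u_\zeta(z)$, summed over row $0$ as in (13), contribute at most $e^{O(\sqrt s)}$. Now sum over $n>N$ and use dilation invariance. We obtain $\varepsilon=e^{-s\gamma(L)+O(\sqrt s)}$ such that

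$$\sum_{\zeta\text{ in rows above }\zeta'}|u_\zeta(\zeta')|\le\varepsilon\qquad\text{for every }\zeta'\in\Lambda. \tag{15}$$

**Step 3: Precoding.** From now on $s$ is fixed. Let $M>0$ be arbitrary. By (14), we can choose $J_0<0$ such that

$$M\sum_{\zeta\in\text{row }0}|u_\zeta(z)|\le\lambda\varepsilon/2\qquad\text{whenever }y<a^{J_0}.$$

For $J_1,X>0$, let $\mathcal R$ consist of the points in rows $J_0,\dots,J_1$ with $|\operatorname{Re}\zeta|\le X$. For each set $S$ of row-$0$ points of $\mathcal R$, put

$$u_S=M\sum_{\zeta\in S}u_\zeta+\sum_{\zeta\in\mathcal R}c_\zeta u_\zeta.$$

The coefficients are chosen row by row, from fine to coarse, as in Tomlinson–Harashima precoding:

$$c_\zeta=-\mathscr M_\lambda\Big(M\sum_{\zeta'\in S}u_{\zeta'}(\zeta)+\sum_{\zeta'\in\mathcal R\text{ in rows below }\zeta}c_{\zeta'}u_{\zeta'}(\zeta)\Big).$$

Then $|c_\zeta|\le\sqrt2\lambda$. By (15) and the choice of $J_0$,

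$$|\mathscr M_\lambda(u_S(\zeta))|\le2\lambda\varepsilon \tag{16}$$

on $\mathcal R$ and on all rows below $J_0$.

**Step 4: The remaining samples.** By (14), the bound (16) also holds outside a box $\{|x|\le X+C_3,\ y\le C_3\}$, where $C_3$ is independent of $X$ and $S$. The number of samples not yet covered is therefore at most

$$\frac{2X}{b(a-1)a^{J_1}}+C_4,$$

with $C_4$ independent of $X$.

Partition $\mathbb C/\mathbb L$ into $\nu$ cells of diameter at most $4\lambda\varepsilon$. Choose $J_1$ so that $(a-1)a^{J_1}>\log_2\nu$, and then take $X$ large. There are at least $2^{2X/b-1}$ sets $S$. By the pigeonhole principle, two distinct sets $S,S'$ give values in the same cell at every remaining sample.

The difference $h=u_S-u_{S'}\in\mathcal A_s$ satisfies

$$\sup_\Lambda|\mathscr M_\lambda(h)|\le4\lambda\varepsilon,\qquad\sup_\Lambda|h|\ge M-3\lambda M_0.$$

At noise level $4\lambda\varepsilon$, both $h$ and the zero signal are consistent with $Y=0$. Since $M$ is arbitrary, this level is not tolerated. Hence $\delta^*\le4\lambda\varepsilon$. ∎

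The lower bound on the bit depth does not need adversarial noise. A uniform round-off quantizer that has zero as a level, and step greater than $8\lambda\varepsilon$, maps every modulo sample of $h$ to zero. For such quantizers, $s\gamma(L)/\log2+O(\sqrt s)$ bits per real sample are both necessary and sufficient.

## VI. Conclusion

### A. Summary of Results

Whether modulo sampling needs an amplitude bound depends on the geometry of the measurements. Under bounded noise, the finite filter banks and Gabor frames of Corollary 1 need one. Cauchy wavelet banks do not, on any separated set that samples the unfolded transform stably in the maximum norm. Their guarantees extend to sparse outliers and to small unbounded noise. For high orders on matched grids, the bit depth is set by the order and the oversampling factor. Among countable groups, amenability decides whether an invariant system with positive tolerance can exist.

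### B. Future Directions

- **Efficient Outlier Correction.** Algorithm 1 handles bounded noise only. It is open whether a similar recursion achieves Theorem 3(b).
- **Finite Banks.** An implementation keeps finitely many scales and must assume that the finest ones do not fold. The best truncated predictors remain to be found, and filter mismatch is not treated here.
- **Other Wavelets.** Proposition 2 gives neither a sharp density nor robustness to outliers. Both would be useful for imaging.
- **Other Geometries.** Lemma 1 uses only an isoperimetric inequality and a bound on a Laplacian. This suggests that on more general phase spaces the bit depth is governed by the Cheeger constant.
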